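\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Polarization of R\'{e}nyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Liu and Ling found that the Jizba--Arimitsu conditional R\'{e}nyi entropy polarizes under Ar{\i}kan's transformation. Hirche later derived this from a R\'{e}nyi version of Mrs.~Gerber's lemma. We give a short, self-contained proof in which that lemma is replaced by two applications of the concavity of $(p^{\alpha}+(1-p)^{\alpha})/(1-\alpha)$, with direct calculations for the orders $0$ and $\infty$. The proof covers every order $\alpha\in[0,\infty]$ and every binary memoryless source with countable side information for which the sums defining the entropy converge. For each fixed order, the convergence is uniform over these sources.
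\end{abstract}

\section{Introduction}

Ar{\i}kan's transformation turns independent copies of a binary-input channel \cite{arikan2009channel}, or of a binary source with side information \cite{arikan2010source}, into synthetic sub-channels whose conditional Shannon entropies are mostly close to 0 or 1. Zheng, Liu and Ling \cite{zheng2019} found the same behavior for a conditional R\'{e}nyi entropy of any order. How much must one know about this entropy to prove it? We show that the chain rule and ordinary concavity are enough.

We begin with the definitions. Alphabets are countable, logarithms have base 2, and sums run over outcomes of positive probability.

\begin{definition}[R\'{e}nyi entropy \cite{renyi1961measures}]
For $\alpha\in[0,\infty)\setminus\{1\}$,
\begin{equation}
H_{\alpha}(X)=\frac{1}{1-\alpha}\log\sum_{x}P_X(x)^{\alpha}.
\end{equation}
\end{definition}

\begin{definition}[Conditional R\'{e}nyi entropy \cite{jizba2004world}]
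For $\alpha\in[0,\infty)\setminus\{1\}$,
\begin{equation}
H_{\alpha}(X|Y)=\frac{1}{1-\alpha}\log
\frac{\sum_{x,y}P_{X,Y}(x,y)^{\alpha}}{\sum_{y}P_Y(y)^{\alpha}}.
\label{eq:def}
\end{equation}
\end{definition}

For $\alpha=1$ both symbols denote Shannon entropies. By a \emph{source} we mean a pair $(X,Y)$ with $X\in\{0,1\}$ and $\sum_yP_Y(y)^{\alpha}<\infty$. The last condition only says that the ratio in (\ref{eq:def}) is not $\infty/\infty$, and it is automatic if $\alpha\geq1$ or $Y$ has a finite alphabet. A binary-input discrete memoryless channel with any input distribution is treated as the source $P_XP_{Y|X}$.

We know of two earlier arguments for the polarization of (\ref{eq:def}). The original one \cite{zheng2019} passes from martingale convergence to the equality cases of Minkowski's inequality. Since the output alphabets grow, this step calls for a stability estimate that is uniform over alphabets, which is not given there. Hirche \cite{hirche2020} obtained a uniform estimate from sharp bounds on information combining, and then applied the second-moment argument of Alsan and Telatar \cite{alsan2016}. His bounds rest on a R\'{e}nyi version of Mrs.~Gerber's lemma \cite{wyner1973}, whose direction changes at $\alpha=1$, $2$ and $3$.

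In this paper we obtain a uniform estimate in a few lines, by one argument for all $0<\alpha<\infty$. The surrounding ideas are known. \c{S}a\c{s}o\u{g}lu \cite{sasoglu2010} derived a uniform entropy gap from strict concavity in the Shannon case. The tilted distribution that turns (\ref{eq:def}) into an average is used in \cite{hirche2020}, and our recursive step is a variant of \cite{alsan2016}. Inequality (\ref{eq:chord}) below reflects the familiar fact that a binary symmetric channel (BSC) with crossover probability $q$ is a degraded binary erasure channel (BEC) with erasure probability $2q$. For Shannon entropy, a sharper inequality of this form appears in \cite{ordentlich2015}. Our contribution is the observation that (\ref{eq:chord}) and Jensen's inequality can replace the sharp combining bounds.

\section{Proof of R\'{e}nyi Polarization}

\subsection{One Step of the Polar Transformation}

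Fix $\alpha\in[0,\infty)$. Take independent copies $(X_1,Y_1)$ and $(X_2,Y_2)$ of a source $(X,Y)$, put $U_1=X_1\oplus X_2$ and $U_2=X_2$, and write $H=H_{\alpha}(X|Y)$,
\begin{equation*}
H^-=H_{\alpha}(U_1|Y_1Y_2),\qquad H^+=H_{\alpha}(U_2|Y_1Y_2U_1).
\end{equation*}
Both new pairs are again sources: passing from $Y$ to $Y_1Y_2$ squares the sum of the $\alpha$-th powers of the probabilities, and appending a bit at most doubles it.

\begin{lemma}
\label{lem:step}
Every source satisfies $0\leq H\leq1$ and
\begin{equation}
H^-+H^+=2H.
\label{eq:sum}
\end{equation}
For each $\epsilon\in(0,\frac12)$ there is a $\kappa\in(0,1]$, depending only on $\alpha$ and $\epsilon$, such that
\begin{equation}
H^--H\geq\kappa\quad\text{whenever}\quad\epsilon\leq H\leq1-\epsilon.
\label{eq:gap}
\end{equation}
\end{lemma}

The proof uses one elementary inequality. For $\alpha>0$, let $h(p)$ be the order-$\alpha$ entropy of a Bernoulli$(p)$ variable, and set
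\begin{equation*}
\phi(t)=\frac{2^{(1-\alpha)t}}{1-\alpha},\qquad
g(p)=\phi(h(p))=\frac{p^{\alpha}+(1-p)^{\alpha}}{1-\alpha}.
\end{equation*}
For $\alpha=1$, take $\phi(t)=t$ and $g=h$. In all cases $\phi$ is strictly increasing, and $\phi'\leq2$ on $[0,1]$.

\begin{proposition}
\label{prop:chord}
The function $g$ is strictly concave on $[0,1]$. In particular, for $p,q\in[0,\frac12]$,
\begin{equation}
g(p+q-2pq)\geq(1-2q)\,g(p)+2q\,g(\tfrac12).
\label{eq:chord}
\end{equation}
\end{proposition}

\begin{proof}
The function is continuous, and on $(0,1)$ we have $g''(p)=-\alpha\,(p^{\alpha-2}+(1-p)^{\alpha-2})<0$, with an extra factor $\log e$ if $\alpha=1$. For (\ref{eq:chord}), write $p+q-2pq=(1-2q)\,p+2q\cdot\frac12$.
\end{proof}

Since also $g(p)=g(1-p)$, both $g$ and $h$ increase strictly on $[0,\frac12]$. Let $h^{-1}:[0,1]\to[0,\frac12]$ be the inverse of $h$ there.

\begin{proof}[Proof of Lemma \ref{lem:step}]
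(I) We start with (\ref{eq:sum}). The ratios in (\ref{eq:def}) telescope, are unchanged by relabeling, and multiply over independent pairs. Using these facts in turn,
\begin{equation*}
H^-+H^+=H_{\alpha}(U_1U_2|Y_1Y_2)=H_{\alpha}(X_1X_2|Y_1Y_2)=2H.
\end{equation*}
For $\alpha=1$ these are the usual Shannon identities.

(II) We prove the other claims for $\alpha>0$. Draw $y_1,y_2$ independently from the tilted distribution $Q(y)\propto P_Y(y)^{\alpha}$, and let
\begin{equation*}
p=\min_{x\in\{0,1\}}P_{X|Y}(x|y_1),\qquad q=\min_{x\in\{0,1\}}P_{X|Y}(x|y_2).
\end{equation*}
Then $p$ and $q$ are i.i.d.\ in $[0,\frac12]$; call their mean $\mu$. The tilted distribution of $Y_1Y_2$ is $Q\times Q$, and given $(y_1,y_2)$, one of the two values of $U_1$ has probability $p+q-2pq$. So the definition of conditional entropy reads
\begin{equation*}
\phi(H)=E[g(p)],\qquad\phi(H^-)=E[g(p+q-2pq)].
\end{equation*}
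As $g$ takes values in $[\phi(0),\phi(1)]$, both $H$ and $H^-$ lie in $[0,1]$. Taking expectations in (\ref{eq:chord}) and using independence,
\begin{equation*}
\phi(H^-)-\phi(H)\geq2\mu\,\big(\phi(1)-\phi(H)\big)\geq0.
\end{equation*}
Jensen's inequality gives $\phi(H)\leq g(\mu)$, that is, $\mu\geq h^{-1}(H)$. Since $0<\phi'\leq2$, we conclude that
\begin{equation}
H^--H\geq h^{-1}(H)\,\big(\phi(1)-\phi(H)\big).
\label{eq:explicit}
\end{equation}
Thus (\ref{eq:gap}) holds with $\kappa=h^{-1}(\epsilon)\,(\phi(1)-\phi(1-\epsilon))$.

(III) For $\alpha=0$ we count. The fraction of possible values of $Y$ that determine $X$ is $z=2-2^{H}$, so $H\in[0,1]$. A pair $(y_1,y_2)$ determines $U_1$ exactly when $y_1$ determines $X_1$ and $y_2$ determines $X_2$. Hence $2-2^{H^-}=z^2\leq z$, and
\begin{equation*}
2(H^--H)\geq2^{H^-}-2^{H}=z(1-z).
\end{equation*}
Thus (\ref{eq:gap}) holds with $\kappa=(1-2^{-\epsilon})(2^{\epsilon}-1)$.
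\end{proof}

\subsection{Iterating the Polar Transformation}

For $N=2^n$, let $(X^{1:N},Y^{1:N})$ consist of $N$ independent copies of $(X,Y)$. Put $U^{1:N}=X^{1:N}\mathbf{G}_N$ over $\mathbb{F}_2$. Here $\mathbf{G}_N=\mathbf{B}_N\mathbf{F}^{\otimes n}$, the matrix $\mathbf{B}_N$ performs bit reversal, and $\mathbf{F}=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Write
\begin{equation*}
H_N(i)=H_{\alpha}(U^i|Y^{1:N}U^{1:i-1}),\qquad1\leq i\leq N.
\end{equation*}

\begin{theorem}[{\cite[Theorem 1]{zheng2019}}]
\label{thm:main}
Let $\alpha\geq0$ and $0<\delta<1$. Let $X$ be binary and let $Y$ have a countable alphabet, with the sums in (\ref{eq:def}) finite. As $n\to\infty$,
\begin{align*}
\tfrac1N\,\#\{i:H_N(i)\in(1-\delta,1]\}&\to H_{\alpha}(X|Y),\\
\tfrac1N\,\#\{i:H_N(i)\in[0,\delta)\}&\to1-H_{\alpha}(X|Y).
\end{align*}
\end{theorem}

\begin{proof}
Split a block of length $2N$ into its two independent halves, with transforms $V=X^{1:N}\mathbf{G}_N$ and $W=X^{N+1:2N}\mathbf{G}_N$. The recursive form of the transformation \cite{arikan2009channel} is
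\begin{equation*}
X^{1:2N}\mathbf{G}_{2N}=(V^1\oplus W^1,\,W^1,\,\ldots,\,V^N\oplus W^N,\,W^N).
\end{equation*}
The first $2i-2$ entries are a relabeling of $(V^{1:i-1},W^{1:i-1})$. Therefore $H_N(i)$, $H_{2N}(2i-1)$ and $H_{2N}(2i)$ are the numbers $H$, $H^-$ and $H^+$ of the source $(V^i,\,Y^{1:N}V^{1:i-1})$. By Lemma~\ref{lem:step} and induction, all $H_N(i)$ lie in $[0,1]$ and
\begin{equation}
\frac1N\sum_{i}H_N(i)=H_{\alpha}(X|Y).
\label{eq:mean}
\end{equation}

Let $v(t)=t(1-t)$ and $v_n=\frac1N\sum_iv(H_N(i))$. Fix $\epsilon$ and $\kappa$ as in Lemma~\ref{lem:step}. For every source,
\begin{align*}
\tfrac12\big(v(H^-)+v(H^+)\big)&=v(H)-(H^--H)^2\\
&\leq v(H)-\kappa^2\,(v(H)-\epsilon).
\end{align*}
The equality follows from (\ref{eq:sum}). The inequality follows from (\ref{eq:gap}) if $\epsilon\leq H\leq1-\epsilon$, and from $v(H)<\epsilon$ otherwise. Averaging over $i$ gives $v_{n+1}-\epsilon\leq(1-\kappa^2)(v_n-\epsilon)$, so
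\begin{equation}
v_n\leq\epsilon+(1-\kappa^2)^n.
\label{eq:decay}
\end{equation}
Since $\epsilon$ can be arbitrarily small, $v_n\to0$.

Finally, for $t\in[0,1]$,
\begin{equation}
\big|\mathbf{1}\{t>1-\delta\}-t\big|\leq v(t)/v(\delta),
\label{eq:round}
\end{equation}
because $1-t\leq v(t)/(1-\delta)$ if $t>1-\delta$, and $t\leq v(t)/\delta$ otherwise. Average (\ref{eq:round}) over $i$, first with $t=H_N(i)$ and then with $t=1-H_N(i)$. By (\ref{eq:mean}), each fraction in the theorem is within $v_n/v(\delta)$ of its claimed limit.
\end{proof}

The bound (\ref{eq:decay}) does not involve the source, so the proof gives slightly more.

\begin{corollary}
\label{cor:uniform}
For fixed $\alpha$ and $\delta$, the convergence in Theorem~\ref{thm:main} is uniform over all sources. With $\epsilon$ and $\kappa$ as in Lemma~\ref{lem:step}, both errors are at most
\begin{equation*}
\frac{\epsilon+(1-\kappa^2)^n}{\delta(1-\delta)}.
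\end{equation*}
\end{corollary}

\subsection{An Extension to the Min-Entropy}

The order $\alpha=\infty$ is also used in \cite{zheng2019}. For any binary $X$ and countably valued $Y$, it is defined by $H_{\infty}(X|Y)=\log(S/A)$, where $S=\max_yP_Y(y)$ and $A=\max_{x,y}P_{X,Y}(x,y)$.

\begin{proposition}
Lemma~\ref{lem:step}, Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} also hold for $\alpha=\infty$.
\end{proposition}

\begin{proof}
Only the lemma needs checking. We have $A\leq S\leq2A$, so $H\in[0,1]$, and step (I) applies with maxima in place of sums. Let $a_j\geq b_j$ be the two values of $P_{X,Y}(\cdot,y_j)$. The larger value of $P_{U_1,Y_1,Y_2}(\cdot,y_1,y_2)$ is
\begin{align*}
a_1a_2+b_1b_2&=a_1(a_2-b_2)+(a_1+b_1)\,b_2\\
&\leq A(a_2-b_2)+Sb_2\\
&=(2A-S)\,a_2+(S-A)(a_2+b_2)\\
&\leq A^2+(S-A)^2.
\end{align*}
Dividing by $S^2$ and writing $r=A/S=2^{-H}$, we get $2^{-H^-}\leq r^2+(1-r)^2\leq r$. Hence
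\begin{equation*}
H^--H\geq2^{-H}-2^{-H^-}\geq(1-r)(2r-1),
\end{equation*}
and (\ref{eq:gap}) holds with $\kappa=(1-2^{-\epsilon})(2^{\epsilon}-1)$.
\end{proof}

\section{A Discussion on the Proof}

In this section we locate the saving over the proof in \cite{hirche2020}, and comment on two conventions.

Both proofs must bound $E[g(p+q-2pq)]$ from below in terms of $E[g(p)]$. In \cite{hirche2020} the integrand is regarded, up to scaling, as a function of $g(p)$ and $g(q)$. One must then find the curvature of a function built from $g$ and its inverse, which is the subject of Lemma~IV.10 and Appendix~A there. The curvature depends on the order, so two different bounds are needed: the smallest gap is attained by the BSC for $\alpha\in(0,2]\cup[3,\infty)$, and by the BEC for $\alpha\in[2,3]$. We give up sharpness instead. The right-hand side of (\ref{eq:chord}) is affine in each of the independent variables $g(p)$ and $q$, so its expectation is immediate. The only curvature needed is the sign of $g''$, which is the same for all $\alpha>0$.

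At order 0 we counted only outcomes of positive probability. If one counts all symbols of finite alphabets, as in the formula $H_0(X)=\log|\mathcal{X}|$ of \cite{zheng2019}, then every $H_N(i)$ equals 1 and Theorem~\ref{thm:main} is trivially true.

If $\alpha<1$ and the sums in (\ref{eq:def}) diverge, the entropies are undefined. One may try to define them by conditioning the source on $Y\in\mathcal{Y}_m$, for finite sets $\mathcal{Y}_m$ increasing to the whole alphabet, and letting $m\to\infty$. If these limits exist for all $H_N(i)$, then Theorem~\ref{thm:main} holds for them as well. Indeed, (\ref{eq:mean}) and (\ref{eq:decay}) hold for each $m$ with the same $\kappa$, so they pass to the limit, and (\ref{eq:round}) finishes the proof as before.

\section{Concluding Remarks}

For binary sources, the polarization of the entropy (\ref{eq:def}) follows from the chain rule, the gap (\ref{eq:explicit}) and its analogues at the two extreme orders, and the decay of the average of $H(1-H)$. The gap (\ref{eq:explicit}) is weaker than the optimal bounds of \cite{hirche2020}, and Corollary~\ref{cor:uniform} is only a crude estimate of the speed of convergence. It does not determine the rate of polarization, a question raised in \cite{zheng2019}.

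\end{document}
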